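# Listing the Non-dominated Solutions of Totally Unimodular Problems with Evidential Linear Objective: An Excluded-Minor Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the listing of all maximal (equivalently, E-admissible) solutions of a 0-1 program with totally unimodular equality constraints, when the costs are described by a belief function whose focal sets are products of compact sets. We prove a dichotomy covering every minor-closed class of column matroids, repeated columns being allowed. It depends on two families: the bond matroids of the graphs $K_{3,t}$, and those of crossed ladders with an apex. If the class omits a member of each family, the solutions can be listed in incremental quasi-polynomial time. Otherwise, with costs encoded in binary, it is NP-complete to decide whether there are more than two. The proof rests on a structure theorem for regular matroids that exclude these minors.

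Keywords: Belief function, Possibly optimal solution, Total unimodularity, Enumeration, Matroid minors.

## 1. Introduction

When the costs of an optimization problem are partially known, cautious decision criteria return a set of solutions. Vu, Afifi, Lefèvre and Pichon [22] studied costs described by a belief function with rectangular focal sets. For 0-1 problems, they showed that maximality and E-admissibility both select the solutions that are optimal for some cost vector in a box. Testing one solution is therefore as easy as solving the deterministic problem. A decision maker, however, may need the whole set, and they pointed to its enumeration and representation as remaining difficulties.

Listing the solutions that are optimal somewhere in a box goes back to Steuer [21]. The set has a compact description for item selection [5], but deciding whether an element occurs in one of its members is NP-hard for paths and assignments [11]. As the set can be exponentially large, running time should be measured against the output. In this sense, the vertices of a 0-1 polytope given by inequalities can be listed efficiently [4], as can those of covering polyhedra with totally unimodular matrices [8]. Vertex listing is NP-hard for general polyhedra [12]. These results do not decide the complexity of listing the vertices selected by a box of costs.

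In this paper, we ask for which totally unimodular constraints this listing is tractable. Our contributions are the following.

1. We prove a dichotomy for all minor-closed classes of regular matroids, under rectangular focal sets and with repeated columns allowed (Theorem 1). Either listing takes incremental quasi-polynomial time, or deciding whether a third solution exists is NP-complete for binary-encoded costs. Two explicit families of minors separate the cases.
2. We introduce the *splitting number* of a matroid and give a listing algorithm for the case where it is bounded (Proposition 5).
3. We prove that excluding a member of each family bounds the splitting number of a regular matroid (Theorem 2).

The closest structural work is that of Aprile et al. [2]. For a different optimization problem, they decompose graphs with no rooted $K_{2,t}$ minor and control, bag by bag, how connected bipartitions divide the roots; see also [3]. We need a bound for the whole graph, which requires a second obstruction, and we need it for all regular matroids. The second obstruction is built from a strip of the kind found in Ding's work [6].

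Sections 2 and 3 give background. Section 4 states the results, Section 5 contains the reductions and the algorithm, and Section 6 proves the structure theorem. Section 7 concludes.

## 2. Totally unimodular 0-1 problems (TU01)

We consider the problem

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\in\{0,1\}^n, \tag{TU01}$$

where $n\ge2$, $A$ is totally unimodular, $b$ is integral, and a feasible solution exists. Linear programming solves it in polynomial time, even with some variables fixed. The columns of $A$ define a regular matroid $M=M(A)$ on $E=\{1,\dots,n\}$.

**Example 1 (Flows).** For unit-capacity flows and assignments, $M$ is graphic.

**Example 2 (Potentials).** Suppose that each arc $(i,j)$ of a digraph $G$ carries a variable $x_{ij}=\pi_j-\pi_i$, for some node potential $\pi$. Then $M$ is the cographic, or bond, matroid $M^*(G)$. To model a cost $f|\pi_i-\pi_j|$ with $f>0$, insert a node $m$ and arcs $(i,m),(j,m)$ of cost $f$. Every optimum has $\pi_m=\max(\pi_i,\pi_j)$. This subdivision only adds a parallel element to $M$.

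**Proposition 1** ([18, Chapters 19 and 21]).

(i) *Every vector of $\ker A$ is a nonnegative combination of $\{0,\pm1\}$-vectors of $\ker A$ that agree with it in sign and whose supports are circuits. The same holds for the projection of $\ker A$ on $E\setminus U$, with the circuits of $M/U$.*

(ii) *An integer vector of $\ker A$ with entries in $[0,k]$ is a sum of $k$ 0-1 vectors of $\ker A$.*

## 3. Matroids and graph minors

### 3.1. Regular matroids

In structural arguments, elements of a regular matroid are vectors over $GF(2)$. We write $\langle C\rangle$ for the span of $C$, and $W^\times=W\setminus\{0\}$. A set $C$ *cuts out* the subspace $\langle C\rangle\cap W$ of a space $W$. A matroid is *basic* if its simplification is graphic, cographic or $R_{10}$.

**Proposition 2** (Seymour [19]; see also [18]). *A regular matroid $M$ that is not basic has a partition $(E_1,E_2)$, computable in polynomial time, with the following properties. The space $W=\langle E_1\rangle\cap\langle E_2\rangle$ has dimension at most 2. Both parts have rank greater than $\dim W$, and at least 4 if $\dim W=2$. Up to parallel elements, each $E_i\cup W^\times$ is isomorphic to a minor of $M$. Conversely, gluing two regular matroids along such a common set $W^\times$ preserves regularity.*

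The bound 4 is the rank of the two sides of the 3-separation of $R_{12}$. We use the following tree form, in the spirit of [7].

**Lemma 1.** *For a regular matroid $M$, one can compute in polynomial time a tree, vector sets $P_v$ on its nodes, and spaces $W_e$ of dimension at most 2 on its edges, such that:*

(i) *each $P_v$ is basic and isomorphic to a minor of $M$, and $\bigcup_vP_v$ is regular;*

(ii) *each non-loop element of $M$ is assigned to a node $v$ whose set $P_v$ contains its vector;*

(iii) *the spans of the two sides of an edge $e$ intersect in $W_e$, and $W_e^\times\subseteq P_v$ for both ends $v$ of $e$.*

*Proof.* Simplify, apply Proposition 2, and recurse on both sets $E_i\cup W^\times$. Join the two trees at nodes whose sets contain $W^\times$. When $W^\times$ is a triangle, the median of the nodes of its three elements is such a node. Indeed, an element separated from the other two by an edge $e$ lies in $W_e$. The sum of the squared ranks never increases, so the tree has polynomial size. □

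A *branch* at $v$ is the set of elements assigned to one component of the tree minus $v$. Contracting part of a branch affects the other elements only through the subspace of $W_e$ that it cuts out.

**Lemma 2.** *Let $\dim W\le2$, and let $Q$ be the set of $\tau\in W^\times$ such that a subset of $B$ cuts out $\langle\tau\rangle$. The subspaces cut out by subsets of $B$ are exactly those spanned by subsets of $Q$.*

*Proof.* Only the case of a two-dimensional subspace needs attention. If $|Q|\ge2$, then $B$ spans $W$. Conversely, take a minimal $C\subseteq B$ spanning $W$. Each of its elements occurs in the expressions of exactly two points of $W^\times$, and deleting it cuts out the third. At least two different pairs occur, so $|Q|\ge2$. □

### 3.2. Graphs

A *rooted graph* is a connected graph $G$ with a set $R$ of vertices called roots. The graph $G^+$ is obtained by adding a vertex $o$ adjacent to all roots. A vertex set is *rooted* if it contains a root. A *rooted $g$-grid* is a $g\times g$ grid minor whose first-row branch sets are rooted.

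A *mesh of order $\theta$* consists of two families, each of $\theta$ disjoint connected sets, such that every member of one meets every member of the other. It gives a bramble of order at least $\theta$, and hence forces treewidth at least $\theta-1$.

We use the following known results.

**(K1)** [17] A family of subsets of an $n$-set that shatters no $(d+1)$-set has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ members.

**(K2)** [9] Either $G$ has $m$ disjoint paths, each joining two distinct roots, or at most $2m-2$ vertices meet all such paths.

**(K3)** [20] Let $s_1,s_2,t_1,t_2$ be distinct vertices, with no disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths. Then there are disjoint, mutually nonadjacent connected sets, called *pieces*, that avoid these four vertices and have at most three neighbours each, with the following property. Replacing each piece by a clique on its neighbours yields a graph drawn in a disc with $s_1,s_2,t_1,t_2$ on the boundary in this order.

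**(K4)** [16] If $k$ disjoint paths cover all vertices of a graph, and no other system of disjoint paths joins the same pairs of ends, then the treewidth is bounded in terms of $k$.

**(K5)** [14] For every $g$ there is a $\theta$ such that a mesh of order $\theta$, with all members of one family rooted, forces a rooted $g$-grid. This is the rooted grid theorem for the tangle of the mesh. Its hypothesis holds because $g$ roots from distinct members cannot lie on the small side of a separation of order less than $g$.

**(K6)** [15] Given vertex sets of bounded total size, one can decide in polynomial time whether they extend to disjoint connected sets.

## 4. TU01 with evidential coefficients: modelling

Let $m$ be a mass function on the cost vectors whose focal sets $F_1,\dots,F_K$ are products of compact sets. Let $l_i^r$ and $u_i^r$ be the extreme values of coordinate $i$ in $F_r$. All data are rational. Put

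$$\bar l_i=\sum_rm(F_r)l_i^r,\qquad \bar u_i=\sum_rm(F_r)u_i^r,\qquad \mathcal C=\prod_i[\bar l_i,\bar u_i].$$

For a feasible $x$, let $c^x_i=\bar l_i$ if $x_i=1$, and $c_i^x=\bar u_i$ otherwise.

**Proposition 3** ([22, Proposition 16]). *The following are equivalent: $x$ is maximal; $x$ is E-admissible; $x$ is optimal for some $c\in\mathcal C$; $x$ is optimal for $c^x$.*

We denote the set of these solutions by $Opt$.

Let $X_t$ be the graph with vertices $o,u_1,v_1,\dots,u_t,v_t$, where $o$ is adjacent to all other vertices, and all four edges join $\{u_j,v_j\}$ to $\{u_{j+1},v_{j+1}\}$ for each $j<t$. For a class $\mathcal M$, an *$\mathcal M$-instance* is one where the simplification of $M(A)$ belongs to $\mathcal M$.

**Theorem 1.** *Let $\mathcal M$ be a minor-closed class of regular matroids, and consider $\mathcal M$-instances of TU01 with focal sets as above.*

(i) *Suppose that, for some $t$, neither $M^*(K_{3,t})$ nor $M^*(X_t)$ belongs to $\mathcal M$. Given $N\ge1$ members of $Opt$, one can find another, or conclude that none exists, in time $N^{O(\log n)}$ times a polynomial in the input size. The constants depend only on $t$.*

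(ii) *Otherwise, deciding whether $|Opt|\ge3$ is NP-complete, even with one focal set and with two members of $Opt$ given. Costs are encoded in binary.*

In case (ii), no listing algorithm runs in time quasi-polynomial in the input and output sizes, unless all of NP can be solved in quasi-polynomial time.

The proof relies on the following notion.

**Definition 1.** Let $U$ be a circuit. A set $S\subseteq U$ is a *trace* of $U$ if some $C\subseteq E\setminus U$ cuts out $\langle\sum_{e\in S}e\rangle$ in $\langle U\rangle$. Equivalently, some minor with ground set $U$ has cycle space $\{\emptyset,S,U\setminus S,U\}$. The circuit is *fully split* if all its subsets are traces. The *splitting number* of $M$ is the largest size of a fully split circuit in a minor of $M$.

If $S$ is a trace of $U$ and $\emptyset\ne R\subseteq U$, then $S\cap R$ is a trace of $R$ in $M/(U\setminus R)$.

**Theorem 2.** *For every $t\ge3$, regular matroids with no $M^*(K_{3,t})$ minor and no $M^*(X_t)$ minor have bounded splitting number.*

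## 5. TU01 with evidential coefficients: solving

### 5.1. Two hard families

**Proposition 4.** *The conclusion of Theorem 1(ii) holds if $\mathcal M$ contains all $M^*(K_{3,t})$, or all $M^*(X_t)$.*

*Proof.* Membership in NP follows from Proposition 3.

Take a graph on $V$ with positive edge weights $f$ and positive vertex weights $\delta$. Encode its edges as in Example 2. Add a node $o$ of potential 0 and arcs $(o,v)$ with costs in $[-\delta_v,\delta_v]$. Optimal solutions correspond to sets $S\subseteq V$, of cost $f(S,\bar S)+\sum_{v\in S}c_{ov}$, where $f(S,\bar S)$ is the cut weight. Both $\emptyset$ and $V$ belong to $Opt$. A third member exists if and only if some $S\ne\emptyset,V$ satisfies

$$f(S,\bar S)\le\min\{\delta(S),\delta(\bar S)\}. \tag{1}$$

Indeed, (1) says that $S$ is at least as good as $\emptyset$ and $V$ in its most favourable scenario.

We reduce from Partition, with positive integers $a_1,\dots,a_m$ of sum $\Sigma$.

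*First family.* Take $K_{2,m}$ and give its two hubs weight $\Sigma$. Give the $i$-th other vertex, and both its edges, weight $2a_i$. A nonempty set avoiding both hubs has cut weight $2\delta(S)$, so it and its complement violate (1). A set separating the hubs has cut weight $2\Sigma=\delta(V)/2$. It satisfies (1) exactly when its integers sum to $\Sigma/2$. With $o$ added, the graph is a minor of $K_{3,m+1}$.

*Second family.* Take $X_{m+1}-o$, and call $\{u_j,v_j\}$ column $j$. Put $\beta=10\Sigma$. For $j\le m$, give the edges between columns $j$ and $j+1$ weight $f_j=\beta^{2j}$, and put $h_j=\beta^{2j-1}$. Set

$$h_{m+1}=2\sum_{j\le m}f_j-\sum_{j\le m}h_j,\qquad a_{m+1}=0,\qquad \delta(u_j)=h_j+a_j,\quad\delta(v_j)=h_j-a_j.$$

If $S$ splits every column, its cut weight is $2\sum f_j=\delta(V)/2$. Then (1) holds exactly when the corresponding sum $\sum\pm a_j$ vanishes. We show that all other sets violate (1), complementing $S$ when convenient.

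If the last column is not split, assume that it avoids $S$, and let $j$ be the last column meeting $S$. Then $f(S,\bar S)\ge2f_j>\delta(S)$.

Otherwise, let $j\le m$ be the last unsplit column, and assume that it avoids $S$. Then

$$f(S,\bar S)\ge\frac{\delta(V)}2-2\sum_{i<j}f_i>\frac{\delta(V)}2-h_j+\sum_{i<j}h_i+\Sigma\ge\delta(S).\qquad\square$$

### 5.2. Computing traces

**Lemma 3.** *Fix $d$. Given a circuit $U$ of a regular matroid with splitting number at most $d$, one can compute in polynomial time a family of at most $(n+1)^d$ sets that includes all traces of $U$.*

*Proof.* We first show how to compute, for a set $K$ of bounded size, all subspaces of $\langle K\rangle$ cut out by subsets $C$ of $E\setminus K$. These correspond to the minors with ground set $K$. In a graph, such a minor is determined by how the components of $C$ partition the ends of $K$, so (K6) applies. The cographic case follows by duality, and $R_{10}$ by enumeration.

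In general, root the tree of Lemma 1. Let $v$ have parent edge $e$, with $W_e=0$ at the root. Let $E_v$ be the set of elements in its subtree, and put $V_v=W_e+\langle K\cap E_v\rangle$. We compute, from the leaves up, the subspaces of $V_v$ cut out by subsets of $E_v\setminus K$.

By Lemma 2, each child branch that avoids $K$ can be replaced by known points of $P_v$. The other children $i$ are bounded in number. Let $K'$ consist of the elements of $K$ assigned to $v$, together with copies of $W_e^\times$ and of the sets $W_{vi}^\times$ for those children. The basic case gives all subspaces $F_0$ of $\langle K'\rangle$ cut out by the replacement points and the remaining elements at $v$.

The required subspaces are $(F_0+\sum_iF_i)\cap V_v$, where $F_i$ ranges over the list of child $i$. Indeed, by Lemma 1(iii), when a sum of elements lies in $V_v$, the part contributed by child $i$ lies in $V_i$, and the remaining part lies in $\langle K'\rangle$.

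We can thus find the traces of $R$ in $M/(U\setminus R)$ for all nonempty $R\subseteq U$ with $|R|\le d+1$. Construct, one coordinate at a time, the subsets of $U$ whose restrictions to these sets $R$ are all traces. No intermediate family shatters a $(d+1)$-set, so (K1) bounds its size. □

### 5.3. The listing algorithm

**Proposition 5.** *For fixed $d$, the conclusion of Theorem 1(i) holds for all instances with splitting number at most $d$.*

Scale the box to have integer endpoints, and move each endpoint outwards by $1/(2n)$. For feasible $x'\ne x$, the integer $(c^x)^T(x-x')$ decreases by an amount strictly between 0 and 1. Hence $Opt$ is unchanged, and each $x\in Opt$ is now the unique optimum for $c^x$.

Let $Y\subseteq Opt$ be the $N$ known solutions, and fix $y\in Y$. Negate the columns and costs for which $y_e=1$. Feasible solutions $x$ then correspond to the 0-1 kernel vectors $z=|x-y|$, which we call *moves*. The cost difference is $w^Tz$, where the signed cost vector $w$ ranges over a box. A move is *known* if its solution lies in $Y$, and *tight* if $w^Tz=0$.

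Let $\mathcal R$ be the set of $w$ in the box with $w^Tz\ge0$ for all known moves. If $w\in\mathcal R$ and an unknown move $z$ has $w^Tz\le0$, we obtain a new member of $Opt$. Indeed, either $z$ is optimal for $w$, or every optimum has negative cost and is unknown.

**Test 1.** For each triple of known moves $z_1,z_2,z_3$ that are tight for a common $w\in\mathcal R$, search for an unknown move $z$ supported in the union of their supports.

Backtracking with linear programming finds such a move, if there is one, after listing at most $N+1$ moves. The vector $z_1+z_2+z_3-z$ is a sum of moves. So either $w^Tz\le0$ or some move has negative cost, and both cases give a new solution.

Call a set *covered* if it is a union of supports of moves.

**Lemma 4.** *Let $U$ be covered. Let $\gamma$ be a 0-1 vector in the projection of the kernel on $E\setminus U$, supported on a circuit of $M/U$. Then some move restricts to $\gamma$. For every such move $z$, there are moves $z_1,z_2$ supported in $U$ with $z\le z_1+z_2$ on $U$.*

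*Proof.* Lift $\gamma$ to the kernel, and add moves supported in $U$ until the lift is nonnegative. In the decomposition of Proposition 1(i), some vector is nonzero outside $U$. It is a move restricting to $\gamma$. The same argument gives a kernel vector $z'$ that restricts to $-\gamma$ and is 0-1 on $U$. Apply Proposition 1(ii) to $z+z'$. □

For $w\in\mathcal R$, let $U(w)$ be the union of the supports of the known tight moves.

**Lemma 5.** *If Test 1 finds nothing, then for every $w\in\mathcal R$, all moves supported in $U(w)$ are known and tight. Hence $w$ is orthogonal to every kernel vector supported in $U(w)$.*

*Proof.* Take a maximal covered set $U\subseteq U(w)$ all of whose moves are known and tight. Suppose that a known tight move $z_3$ is not supported in $U$. Proposition 1(i) gives a vector $\gamma\le z_3|_{E\setminus U}$ as in Lemma 4. The set $U'=U\cup\operatorname{supp}\gamma$ is covered.

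A move $z$ supported in $U'$ but not in $U$ restricts to $\gamma$. So $z\le z_1+z_2+z_3$ with $z_1,z_2$ known and tight. By Test 1, all moves within these three supports are known, so their costs are nonnegative. Since $z_1+z_2+z_3-z$ is a sum of such moves, $z$ is tight. Thus $U'$ contradicts maximality.

For the last assertion, add tight moves to the kernel vector until it is nonnegative, and use Proposition 1(i). □

For known moves $z_1,z_2$, write $U^*=\operatorname{supp}(z_1+z_2)$. For $S\subseteq U^*$, the *probe* $(z_1,z_2,S)$ is the linear program that minimizes first $\sum_{e\in S}w_e$, and then $\sum_ew_e$, over the vectors $w\in\mathcal R$ for which $z_1,z_2$ are tight.

**Lemma 6.** *Suppose that Test 1 finds nothing, and that some move has negative cost for some $w\in\mathcal R$. Then there are known moves $z_1,z_2$ and a move $z$ with support $Z$ such that:*

(i) *all moves supported in $U^*$ are known;*

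(ii) *$Z\setminus U^*$ is a circuit of $M/U^*$;*

(iii) *the probe $(z_1,z_2,Z\cap U^*)$ is feasible, and each of its optimal solutions gives $z$ negative cost.*

*Proof.* Choose $w\in\mathcal R$ and a move $z$ with $w^Tz<0$ so that $B=Z\setminus U(w)$ is as small as possible.

Decompose the restriction of $z$ to $E\setminus U(w)$ into circuits, and lift them to moves by Lemma 4. By Lemma 5, one of the lifts has negative cost. Minimality shows that $B$ is a circuit of $M/U(w)$. Lemmas 4 and 5 then give known tight moves $z_1,z_2$ with $Z\cap U(w)\subseteq U^*\subseteq U(w)$. This proves (i) and (ii).

Let $\hat w$ solve the probe. The vector $w$ is feasible for it, so $\hat w$ gives $Z\cap U^*$ no greater cost than $w$ does. It suffices to show that $\hat w\le w$ on $B$.

Suppose that $\hat w_e>w_e$ for some $e\in B$. As $\hat w_e$ cannot be decreased, a known move containing $e$ is tight for $\hat w$. Let $\tilde w$ equal $\min(w,\hat w)$ on $B$ and $\hat w$ elsewhere. Then $\tilde w\notin\mathcal R$ and $\tilde w^Tz<0$. Moreover, every known move of negative $\tilde w$-cost meets $B$.

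Let $w^*$ be the last point of $\mathcal R$ on the segment from $w$ to $\tilde w$. There $z$ has negative cost, $z_1$ and $z_2$ are tight, and so is a known move meeting $B$. Hence $Z\setminus U(w^*)$ is smaller than $B$, a contradiction. □

*Proof of Proposition 5.* We generate a short list of candidates for $Z\cap U^*$.

Let $\nu$ be the nullity of $M|U^*$. Each binary cycle within $U^*$ supports a $\{0,\pm1\}$ kernel vector $v$. By Proposition 1(ii) and Lemma 6(i), $v+z_1+z_2$ is a sum of three known moves. Therefore

$$2^\nu\le N^3. \tag{2}$$

Choose $\emptyset=U_0\subset\dots\subset U_\nu=U^*$ such that $K_j=U_j\setminus U_{j-1}$ is a circuit of $M/U_{j-1}$. Put $B_\nu=Z\setminus U^*$. A circuit $B_j$ of $M/U_j$ extends to a circuit $B_{j-1}=B_j\cup S_j$ of $M/U_{j-1}$, with $S_j\subseteq K_j$. In that minor $B_j\cup K_j$ has nullity 2, so contracting $B_j$ shows that $S_j$ is a trace of $K_j$.

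Finally, $Z$ and $B_0$ differ by a binary cycle within $U^*$. Lemma 3 and (2) thus give at most

$$2^\nu(n+1)^{d\nu}\le N^{3+3d\log_2(n+1)}$$

candidates, computable from $U^*$ alone.

The algorithm runs Test 1 for every $y\in Y$. Then, for every $y$ and every pair of known moves satisfying (2), it solves the probes for all candidates and solves TU01 for each resulting vector. Any move of negative cost gives a new solution.

Suppose that $x\in Opt\setminus Y$ exists, and let $y$ be a best member of $Y$ under $c^x$. The signed vector of $c^x$ lies in $\mathcal R$, and the move to $x$ has negative cost. So either Test 1 succeeds or, by Lemma 6, a probe does. □

## 6. Bounding the splitting number

Fix $t\ge3$. Call a rooted graph *obstructed* if $G^+$ has a $K_{3,t}$ or $X_t$ minor. In particular, $G$ is obstructed if it has $t+2$ disjoint connected sets, of which $t$ are rooted and adjacent to both of the others.

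Call $G$ *fully split* if every bipartition of $R$ into nonempty parts extends to a partition of $V(G)$ into two connected sets. Below, "many" means a number that can be made arbitrarily large, for fixed $t$, by increasing the initial size.

### 6.1. Chains

A *segment* is a rooted graph with at least one root and with terminals $p\ne q$ and $p'\ne q'$. A *passage* is a partition $(P,Q)$ into connected sets such that $p\in P$, $q\in Q$, and $p',q'$ are separated. A segment is *flexible* if two passages differ on $p'$ or on a root.

**Lemma 7.** *A flexible segment contains one of the following:*

(a) *a* switch*: four disjoint connected sets containing $p,q,p',q'$ respectively, each of the first two being adjacent to each of the last two;*

(b) *a* bead*: a rooted connected set that is disjoint from, and adjacent to, two disjoint connected sets, each joining $\{p,q\}$ to $\{p',q'\}$.*

*Proof.* Suppose first that both pairings of $\{p,q\}$ with $\{p',q'\}$ are realized by disjoint paths. Write $(x_0,x_1,x_2,x_3)=(p,p',q,q')$, with indices modulo 4. We have $x_i$–$x_{i+1}$ paths $L_i$, with opposite paths disjoint. We show by induction that they contain a 4-cycle minor with the $x_i$ in successive branch sets (compare [13]).

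We may assume that the graph is the union of these paths. If a vertex lies on only one path, contract an incident edge. So the sets $V_i=V(L_{i-1})\cap V(L_i)$ partition the vertices. Contract any edge within a set $V_i$. When neither reduction applies, $L_i$ alternates between $V_i$ and $V_{i+1}$ and covers both, so all $V_i$ have the same size.

If that size is 1, we are done. Otherwise, let $y_{i+1}$ be the second vertex of $L_i$. The interior of $L_i$ contains $y_i$ and $y_{i+1}$. Delete all $x_i$, apply induction to the $y_i$, and add $x_i$ to the branch set of $y_{i+1}$. This gives (a).

It remains to treat passages $(P_1,Q_1),(P_2,Q_2)$ with the same pairing. We may assume that $p'\in P_1\cap P_2$ and that a root $r$ lies in $P_1\cap Q_2$. By induction, contract any edge that neither passage cuts.

If $q=q'$, the component of $Q_2-q$ containing $r$ is a bead between $\{q\}$ and $P_2$, since a neighbour of $r$ in $P_1$ lies in $P_2$. The case $p=p'$ is symmetric.

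Otherwise, take a neighbour $x$ of $p$ in $P_1$ and a neighbour $y$ of $q$ in $Q_1$. Then $x\in Q_2$ and $y\in P_2$. If $x$ reaches $q'$ in $Q_2-q$ and $y$ reaches $p'$ in $P_2-p$, the other pairing is realized and the first case applies.

Suppose that the component $K$ of $Q_2-q$ containing $x$ misses $q'$. If $r\in K$, then $K$ is a bead. If not, move $K$ into $P_2$, contract $px$, and use induction. Likewise, if the component of $P_2-p$ containing $y$ misses $p'$, move it into $Q_2$ and contract $qy$. □

**Lemma 8.** *A graph formed from $5t$ flexible segments, by identifying $p',q'$ of each with $p,q$ of the next, is obstructed.*

*Proof.* Passages in successive segments combine into two connected strands. If $t$ segments contain beads, we obtain $K_{3,t}$ in $G^+$.

Otherwise, number $4t-1$ segments containing switches in order, and fix passages in all the others. Within each triple numbered $4i+1,4i+2,4i+3$, choose the pairing in the middle segment so that a root of the first and a root of the third lie on different strands. These two portions of strands form a column of $X_t$. The switches numbered $4i$ join consecutive columns. □

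### 6.2. Graphs with a large rooted grid

**Proposition 6.** *For $g$ sufficiently large in terms of $t$, a fully split graph with a rooted $g$-grid is obstructed.*

Steps 3 and 4 below adapt the minimal-linkage arguments of [1, 10].

*Proof.* Suppose that $G$ is not obstructed. Choose $k$ large in terms of $t$, and $g$ large in terms of $k$.

*Step 1: a window with no crossing.* Extend the branch sets to cover $G$. Let $h$ be the union of the last row. A *column* means the union of its branch sets in the other rows. Divide the columns into $t$ intervals of nearly equal length.

The columns to the left of an interval form a connected set. Fewer than $t$ columns of the interval are adjacent to this set, since all columns are rooted and adjacent to $h$. The same holds on the right. So each interval contains a long run of interior columns, its *window*, with no neighbours in other intervals.

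Let $\lambda$ and $\rho$ be the parts of the interval to the left and right of its window. Form a graph on the window, $o$, and the sets $\lambda,h,\rho$, each contracted to one vertex.

Suppose that each of these $t$ graphs has disjoint $o$–$h$ and $\lambda$–$\rho$ paths. The $\lambda$–$\rho$ paths combine into one connected set. The interiors of the $o$–$h$ paths can be extended within their windows until they are adjacent to it. Then $G$ is obstructed. So (K3) applies to some window and gives a plane graph $\Pi$.

*Step 2: nested discs.* Each branch set of the window is joined to $o,\lambda,h,\rho$ by four disjoint arms of the grid. It therefore does not lie within a piece. Thus $\Pi$ retains the grid minor of the window, with these four vertices attached to its sides. That minor is 3-connected, so its embedding is the standard one.

Follow a column down, a row across, and another column up. This gives disjoint paths $C_0,\dots,C_{k+1}$ of $\Pi-o$ whose ends are adjacent to $o$. The cycles $C_i+o$ bound nested closed discs $\Delta_0\subset\dots\subset\Delta_{k+1}$ that avoid $\lambda,h,\rho$. We choose them so that $\Delta_0$ surrounds $2t$ first-row branch sets, spaced four columns apart.

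Take a root in each of these sets. As $G$ is fully split, there are two disjoint trees containing these roots alternately.

Obtain $G'$ from $G^+$ by replacing with its clique each piece that has a neighbour in $\Delta_k-o$. The neighbours of such a piece lie in $\Delta_{k+1}$, so they do not include $\lambda,h,\rho$. At vertices of $\Delta_k-o$, the graphs $G'$ and $\Pi$ have the same edges.

A $K_{3,t}$ minor of $G'$ gives one of $G^+$. Indeed, a minimal model of a triangle-free graph uses at most two edges of a triangle, and contracting the piece realizes any two.

The two trees yield disjoint trees of $G'-o$. If a chosen root was in a piece, replace it by a neighbour of that piece in the same tree. This vertex is adjacent to $o$ in $\Pi$, and the spacing of the columns preserves the order. We thus have *terminals* $a_1,b_1,\dots,a_t,b_t$ strictly inside $\Delta_1$, adjacent to $o$ in this order. One tree contains the $a_i$, and the other the $b_i$.

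*Step 3: minimal trees.* Among such pairs of trees in $G'-o$, choose their union $L$ with the fewest edges outside $C=C_1\cup\dots\cup C_k$, and then with the fewest edges. All leaves are terminals. We also have:

(∗) A subpath of $C$ that has both ends in one tree, and is not contained in $L$, meets the other tree.

Otherwise, part of it would create a cycle in the first tree, and deleting an edge of that cycle outside $C$ would improve $L$.

The treewidth of $L\cup C$ is bounded in terms of $t$. To see this, delete the terminals and branching vertices of $L$, at most $4t$ in total. What remains of $L$ is a system of at most $4t$ disjoint paths. In the remaining graph, another system joining the same pairs must use the same edges outside $C$, by minimality. The symmetric difference of the two systems is then an even subgraph of the forest $C$, so it is empty. Vertices outside the system have degree at most 2. Delete or suppress them, and apply (K4).

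*Step 4: no deep return.* A *dip* is a path of $L$ with both ends on $C_k$ and otherwise strictly inside $\Delta_k$. It cuts off a region of $\Delta_k$ not containing $o$, its *pocket*. The open pocket contains no terminal, because terminals are adjacent to $o$.

Suppose that a dip enters $\Delta_i$, where $i\le k-2$. Then $C_{i+1}$ has a subpath through the open pocket with both ends on the dip. This subpath is not contained in the forest $L$, so by (∗) it contains a vertex of the other tree. The pocket contains no leaf. Following that tree in two directions therefore gives a disjoint dip within the pocket that meets $C_{i+1}$.

A dip entering $\Delta_1$ would thus produce nested disjoint dips meeting $C_2,C_3,\dots,C_{k-1}$ respectively. The first half of these dips and the last half of the paths $C_i$ form a mesh of order at least $k/2-2$. For large $k$, this contradicts Step 3. So no dip enters $\Delta_1$.

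*Step 5: the minor.* No path of $L$ within $\Delta_k$ joins two terminals. Together with $o$, it would separate two terminals of the other tree.

Let $v$ be a vertex of $L$ in $\Delta_1$. By Step 4, at most one component of its tree minus $v$ meets $C_k$. The other components, together with $v$, contain at most one terminal. Hence $v$ lies on an unbranched path ending at a terminal leaf.

Follow $L$ from each terminal until it first reaches $C_k$. These $2t$ paths are disjoint, cover the vertices of $L$ in $\Delta_1$, and divide $\Delta_k$ into sectors. A subpath of $C_1$ crosses the sector between the paths of $a_i$ and $b_i$. Take its union with the initial parts of these two paths, up to their last vertices in $\Delta_1$.

This gives $t$ disjoint connected sets adjacent to $o$. Only pendant paths have been removed from the two trees. Their remainders are therefore connected and adjacent to all $t$ sets. So $G'$ has a $K_{3,t}$ minor, a contradiction. □

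### 6.3. Arbitrary graphs

**Proposition 7.** *A fully split graph with sufficiently many roots is obstructed.*

*Proof.* Suppose that $G$ is not obstructed. We use the following observation. Let $(S,\bar S)$ be a partition into connected sets, where $S$ contains many disjoint rooted connected sets adjacent to $\bar S$. After contracting these sets, a path in $S$ passes through many of them. Indeed, a minimal tree containing them has fewer than $t$ leaves.

*Step 1: cells.* There are many disjoint paths joining pairs of roots. Otherwise, (K2) gives a bounded set $Z$ such that each component of $G-Z$ has at most one root. Fewer than $t$ rooted components are adjacent to any given pair in $Z$. At most three have a given vertex as their only neighbour, since four such roots could not be split two against two. This would bound $|R|$.

Choose a connected bipartition $(S,H)$ separating the ends of each of these paths. Each path supplies a rooted connected subset of $S$ adjacent to $H$. Apply the observation, and pair consecutive sets along the resulting path. We get many disjoint connected *cells* $D_i\subseteq S$, each adjacent to $H$ and containing two roots $a_i,b_i$.

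*Step 2: two rails.* Choose a second connected bipartition $(S_a,S_b)$ separating all $a_i$ from all $b_i$. Contract into $a_i$ its component in $D_i\cap S_a$, which is adjacent to $S_b$. Do the same for $b_i$. Apply the observation twice, and then the Erdős–Szekeres theorem. After discarding cells and renumbering, we have disjoint paths $P$ and $Q$ visiting $a_1,a_2,\dots$ and $b_1,b_2,\dots$ in order.

Colour each triple $i<j<l$ by which of four events occur: $D_i$ meets $P[a_j,a_l]$; $D_l$ meets $P[a_i,a_j]$; and the two analogous events for $Q$. By Ramsey's theorem, pass to many indices with a constant colour. If any event occurs, cells and disjoint subpaths form a large mesh. This contradicts (K5) and Proposition 6.

So, after truncating the paths and discarding the extreme cells, $D_i$ meets $P$ only strictly between $a_{i-1}$ and $a_{i+1}$, and similarly for $Q$. Keep every second cell, and renumber. Cut the paths into consecutive subpaths $P_j,Q_j$ so that the connected sets $D_j\cup P_j\cup Q_j$ are disjoint. Extend these to a partition of $V(G)$ into connected sets $\Lambda_j$.

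Each $\Lambda_j$ splits into two adjacent rooted connected halves, containing $P_j$ and $Q_j$ respectively.

*Step 3: flexible segments.* Group the indices into $5t$ intervals, each of length at least $12t+4$. Let $G_I$ be induced by the sets $\Lambda_j$ of an interval $I$. We claim that some interior cell fails to separate the first of these sets from the last in $G_I$.

Suppose not. For $j$ at least two places from the ends of $I$, let $K_j$ consist of $D_j$ and the components of $H\cap G_I$ adjacent to it. This set is connected and avoids $D_{j-1}$ and $D_{j+1}$. Hence it lies in $\Lambda_{j-1}\cup\Lambda_j\cup\Lambda_{j+1}$. It has a neighbour outside $G_I$: otherwise $H\subseteq K_j$, and $H$ would join $D_j$ to $D_{j+2}$ within $G_I-D_{j+1}$.

Thus at least $4t$ sets $\Lambda_j$ have neighbours outside $G_I$. The outside consists of at most two connected sets, the left and right parts. By symmetry, assume that one of them is adjacent to $t$ of the $P$-halves. These halves are also adjacent to the connected union of the $Q$-halves of $I$. Then $G$ is obstructed, which proves the claim.

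Contract a cell $D_j$ given by the claim. No single vertex separates the left ends of the two rails in $G_I$ from their right ends. The claim shows this for the contracted vertex, and the rails show it for all others. Menger's theorem gives a passage with $D_j$ entirely on one side. The rails give a passage separating $a_j$ from $b_j$. Therefore $G_I$ is flexible.

Contract the rail edges between consecutive intervals. Lemma 8 shows that $G$ is obstructed. □

### 6.4. Regular matroids

To handle long paths in the tree of Lemma 1, we need a matroid version of a segment.

A *link* is a regular matroid with marked triangles $T=\{u,\alpha,\beta\}$ and $T'=\{u',\alpha',\beta'\}$, and a marked element $r=u+u'$, such that $T\cup\{r\}$ has rank 3. The other elements are *free*. For $x\in\{\alpha,\beta\}$ and $x'\in\{\alpha',\beta'\}$, a set $C$ of free elements realizes the *type* $(x,x')$ if

$$x+x'\in\langle C\rangle,\qquad\langle C\rangle\cap\langle T,r\rangle=0.$$

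This notion is symmetric in $T$ and $T'$. If two types occur, the marked elements have rank 4, and $C$ cuts out exactly $\langle x+x'\rangle$ in their span.

**Lemma 9.** *A link with two types has a minor that retains the marked elements and is a cographic link with two types.*

*Proof.* Take a minimal such minor, without requiring it to be cographic. It is not graphic. Indeed, in a graph, $\{\alpha,\beta,r,\alpha',\beta'\}$ would be a 5-cycle with $\alpha,\beta$ adjacent and $\alpha',\beta'$ adjacent. A type requires $x,x'$ to be adjacent, and only one pair is. Nor does it simplify to $R_{10}$, which has no triangle.

Suppose that it is not cographic, and take $(E_1,E_2)$ and $W$ from Proposition 2. Each marked triangle lies in the span of one part.

*Case 1: one part, say $E_1$, spans all marked elements.* The free elements of $E_2$ matter only through the subspaces of $W$ that they cut out. Choose $f\in E_2\setminus W$, necessarily free. By minimality, contracting $f$ loses one of these subspaces, which must be a line $\langle\tau\rangle\ne W$.

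Let $C$ be a minimal set cutting out this line. Then $C\cup\{f\}$ is independent and spans $W$. The other two points of $W^\times$ are $f+\sum C'$ and $f+\sum C''$, where $C',C''$ partition $C$. Both parts are nonempty, since $f\notin W$.

Contract all but one element of each of $C'$ and $C''$, and delete the free elements of $E_2$ outside $C\cup\{f\}$. The three remaining elements cut out every subspace of $W$. This is a proper reduction, because $E_2$ had rank at least 4. It contradicts minimality.

*Case 2: neither part spans all marked elements.* By symmetry, $T\cup\{r\}\subseteq\langle E_1\rangle$ and $T'\subseteq\langle E_2\rangle$. Let $C=C_1\cup C_2$ realize $(x,x')$, with $C_i\subseteq E_i$. Some $\omega\in W$ satisfies $x+\omega\in\langle C_1\rangle$ and $x'+\omega\in\langle C_2\rangle$. So $W=\langle\omega,u'\rangle$ has dimension 2 and meets $\langle C\rangle$ trivially.

Thus $C_2$ identifies $\langle T'\rangle$ with $W$, and $C_1$ maps $W$ injectively into $\langle T,r\rangle$. The composite map fixes $u'$, sends $x'$ to $x$, and determines the type. Any such $C_1$ can be combined with any such $C_2$.

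If two types use the same identification of $\langle T'\rangle$ with $W$, realize both with the same $C_2$. Otherwise, combine one $C_1$ with both sets $C_2$, which again gives two types. In either case, all free elements of one part can be contracted or deleted. Each part has free elements, since it has rank at least 4 while its marked elements have rank at most 3. This contradicts minimality. □

Let us describe the cographic link in terms of its graph. The marked edges at a component of the free edges form a cut, which is a cycle of the matroid. The marked elements form a connected matroid, so this cycle is a circuit.

A minimal set realizing $(x,x')$ is a bond of one such component, and the marked edges at that component span $x+x'$. The only marked circuit spanning $x+x'$ is $\{\alpha,\beta,r,\alpha',\beta'\}$. Hence both types split the same component $G_0$.

Let $p,q,p',q'$ be the ends of $\alpha,\beta,\alpha',\beta'$ in $G_0$, and take the end of $r$ as root. The two types make $G_0$ a flexible segment. Contract the rest of the graph to a vertex $o$. The cycles of the resulting matroid are the cuts of the sets $Z\subseteq V(G_0)$.

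*Proof of Theorem 2.* Passing to a minor, suppose that $M$ has a very large fully split circuit $U$. Take the tree of Lemma 1. Either some node has many elements of $U$ or many branches meeting $U$, or a path of the tree divides $U$ into many nonempty consecutive parts.

*Case 1: a node $v$.* In each branch meeting $U$, contract all but one of its elements of $U$. The survivor becomes parallel to the sum of these elements, which lies in $W_e^\times\subseteq P_v$. The reduced circuit is still large and fully split.

Whenever a trace is realized, replace the set contracted in each branch by points of $W_e$ spanning the subspace that it cuts out. This shows that a parallel extension of $P_v$ has a large fully split circuit.

This matroid is not graphic, since traces of a graph cycle are intervals. It does not simplify to $R_{10}$, whose circuits have bounded size. So it is cographic, and the circuit is a bond.

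Each nontrivial trace comes from dividing one side of this bond into two connected sets. One side supplies at least half of the traces, so by (K1) its traces shatter a large set of edges. Take the ends of these edges on that side as roots, and contract the other side to $o$. Proposition 7 gives an $M^*(K_{3,t})$ or $M^*(X_t)$ minor. Both matroids are simple, so the minor occurs in $P_v$, and hence in $M$.

*Case 2: a path.* Edges of the path divide $E$ into many consecutive parts $F_0,\dots,F_s$. Contract elements of $U$ so that each inner part $F_j$ contains exactly one, $r_j$, and each end part contains two. Let $W_j$ be the image of the edge space between $F_{j-1}$ and $F_j$. Let $u_j\in W_j$ be the sum of the elements of $U$ in the parts before $F_j$.

Consider a trace $S$ containing exactly one element from each end part, realized by a set $C$. Modulo $C$, the partial sums of $S$ and of $U\setminus S$ before $F_j$ are independent and lie in the image of $W_j$. So $\dim W_j=2$ and $W_j\cap\langle C\rangle=0$. The two points of $W_j^\times$ other than $u_j$ are thereby labelled by $S$ and $U\setminus S$.

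By Lemma 1(i), $F_j\cup W_j^\times\cup W_{j+1}^\times$ is regular, so it is a link. The set $C\cap F_j$ realizes the type formed by the two points whose label does not contain $r_j$.

The types in $F_j$ and $F_{j+1}$ determine whether $S$ separates $r_j$ from $r_{j+1}$. Both possibilities occur, as $U$ is fully split. Hence, among any two consecutive links, one has two types.

Reduce $5t$ such links to flexible segments, using Lemma 9 and the description after it. In every other inner part, contract a realizing set together with $r_j$, and delete the rest. This identifies $W_j$ with $W_{j+1}$ and $u_j$ with $u_{j+1}$. Contract the two end parts, which span $W_1$ and $W_s$.

A cycle of the resulting minor is a choice of one vertex set $Z$ in each segment, where consecutive choices agree on the corresponding terminals. The minor is therefore $M^*(G^+)$, where $G$ is the chain of these segments. Lemma 8 gives one of the excluded minors, a contradiction. □

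### 6.5. The dichotomy

*Proof of Theorem 1.* Both families are increasing under minors and are simple for $t\ge3$. In case (i), we may therefore take $t\ge3$, and $M(A)$ has neither minor. Theorem 2 and Proposition 5 apply. In case (ii), $\mathcal M$ contains one of the families entirely, and Proposition 4 applies. □

**Corollary 1.** *For connected undirected graphs of bounded genus, with focal sets as in Section 4 and all $\bar l_e>0$, the non-dominated solutions of the minimum cut problem with two given terminals can be listed in incremental quasi-polynomial time.*

*Proof.* Use Example 2, giving both arcs of an edge its interval, and fix the potentials of the terminals to 0 and 1. As costs are positive, optimal potentials are 0-1.

Letting the two arcs vary independently does not change $Opt$. By submodularity, a cut is optimal as soon as it is no worse than all cuts nested with it, and these never cut one of its edges in the opposite direction.

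Up to parallel elements, the matroid is the bond matroid of the graph with its terminals identified, which has bounded genus. The genus of $K_{3,t}$ is unbounded. So is that of $X_t$, which contains $\lfloor t/3\rfloor$ copies of $K_{3,3}$ sharing only $o$. Theorem 1(i) applies. □

## 7. Conclusion

For totally unimodular 0-1 problems with rectangular evidential costs, testing whether one solution is non-dominated is always easy, whereas listing them depends on the matroid of the constraints. Within minor-closed classes, two cographic families are the only obstructions to quasi-polynomial listing.

Two questions remain. We have not determined which classes on the tractable side admit output-polynomial algorithms. Also, our reductions use large integers, so the boundary may be different for costs encoded in unary.
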